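# Generalization analysis of untuned SVM ensembles: adaptive rates without validation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known adaptive learning rates of the Gaussian-kernel support vector machine (SVM) rely on choosing its hyperparameters from the data. This paper shows that no such choice is needed. Split $n$ examples into $e^{O(\sqrt{\ln n})}$ blocks, train one hinge-loss SVM on each block with hyperparameters from a list that depends only on $n$, and take the majority vote. For regular marginals, its excess risk is at most $n^{-\beta(1+q)/(2\beta+s)}e^{O(\sqrt{\ln n})}$, simultaneously for every smoothness $\beta\le1$, noise exponent $q$ and intrinsic dimension $s\ge1$. This is the minimax exponent of Audibert and Tsybakov. When $s$ is known, a fixed weighted average of clipped SVMs trained on the whole sample does the same. On one fixed distribution both ensembles have excess risk at most $n^{-2/3+o(1)}$, while the best-tuned single SVM has at least $n^{-1/2-o(1)}$. The trade-off between the number of voters and the loss in the rate is optimal. The main tool is a deterministic locality theorem for the Gaussian SVM.

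**Keywords:** SVM; tuning-free ensemble; adaptive learning rates; locality; distributed learning

**Mathematics Subject Classification:** 62G20, 62H30, 68Q32

## 1. Introduction

The support vector machine (SVM) [1] is among the most thoroughly studied classification methods. Steinwart [2] established its universal consistency, and Steinwart and Scovel [3] obtained fast rates for the hinge loss with Gaussian kernels. Hamm and Steinwart [4] replaced the ambient dimension by an intrinsic dimension $s$. For a $\beta$-Hölder regression function and noise exponent $q$, their exponent is $\beta(1+q)/((2+q)\beta+s)$. Audibert and Tsybakov [5] showed that plug-in rules reach the larger exponent $\beta(1+q)/(2\beta+d)$ in $\mathbb R^d$ when the density is also bounded below, and that this is minimax for $\beta q\le d$. Cabannes and Vigogna [6] obtained exponential rates for SVMs under a hard-margin condition.

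Such rates require suitable hyperparameters, and these depend on the unknown distribution. The usual remedy is to train many SVMs and select one on held-out data [4, 7]. Lepski's method [8] and the adaptive nearest neighbor rule of Balsubramani et al. [9] instead select a scale at each test point. In every case, some step compares candidates on the data.

Jiang et al. [10] proposed to drop the selection step. They combine linear SVMs trained with preset regularization parameters on different subsamples, using weights computed from training errors. They report better accuracy than cross-validation and leave nonlinear kernels open. Their bound is a weighted mean of bounds for the members, obtained from Jensen's inequality. It therefore cannot show that an ensemble compensates for badly tuned members. Related work includes the experiments of Valentini and Dietterich [11] on SVM ensembles. Biau et al. [12] showed that voting can make inconsistent rules consistent. Qiao et al. [13] obtained optimal rates for votes of nearest neighbor rules on disjoint blocks, with the number of neighbors matched to the smoothness.

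Two questions remain. Can an SVM ensemble whose design is fixed before seeing the data adapt to the distribution? Can it be better than every tuning of a single SVM? We answer both positively for the Gaussian kernel. The idea is that the two ways of being badly tuned are different. A kernel that is too wide may be confidently wrong, whereas a kernel that is too narrow only tosses a nearly fair coin. Giving slightly more votes to narrower kernels overrules the first kind of error, and the second kind averages out. The contributions are as follows.

- We prove a pointwise guarantee for two ensembles with fixed hyperparameters and fixed weights. It yields the exponent $\beta(1+q)/(2\beta+s)$ without validation.
- We exhibit a fixed distribution on which both ensembles beat the best-tuned SVM by a power of $n$.
- We prove that a fixed vote of $M$ SVMs which loses a factor $\Psi$ in the rate must satisfy $\ln(2M)\ln(\Psi M\ln n)\ge c\ln n$. Our vote attains this bound up to a constant.
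- We prove that the Gaussian SVM is a local rule. As a by-product, a single SVM with the default cost $C=1$ and a suitable width attains the rate of [5] up to logarithms.

Section 2 fixes the notation and Section 3 defines the ensembles. Section 4 states the results, Section 5 discusses them, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. SVM algorithm

Let $\rho$ be a distribution on $[0,1]^d\times\{-1,1\}$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. The training set consists of $n$ independent examples from $\rho$. Put $\operatorname{sgn}(0)=1$ and $\operatorname{clip}(u)=\max\{-1,\min\{u,1\}\}$. The misclassification rate $L(f)$ of a classifier $f$ and the Bayes risk $L^*$ satisfy

$$L(f)-L^*=\int|f_\rho|\,\mathbf 1\{f\ne\operatorname{sgn}f_\rho\}\,d\rho_X. \tag{2.1}$$

Let $K_\sigma(x,x')=\exp(-|x-x'|^2/\sigma^2)$, and let $\|\cdot\|$ be the norm of its reproducing kernel Hilbert space on $\mathbb R^d$. The SVM with width $\sigma$ and cost $C$ on a sample $S$ is

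$$h_S=\arg\min_h\Big\{\tfrac12\|h\|^2+C\sum_{i\in S}(1-y_ih(x_i))_+\Big\}. \tag{2.2}$$

The usual regularization parameter is $\lambda=1/(2C|S|)$. The solution is characterized [7] by

$$h_S=\sum_{i\in S}\alpha_iy_iK_\sigma(x_i,\cdot),\qquad 0\le\alpha_i\le C,\qquad \alpha_i=\begin{cases}C,&y_ih_S(x_i)<1,\\0,&y_ih_S(x_i)>1.\end{cases} \tag{2.3}$$

Throughout, $|S|=b\le n$ and $1/n\le C\le n$, so $\sum_i\alpha_i\le n^2$. The SVM classifier breaks near-ties at random:

$$v_S(x)=\operatorname{sgn}(h_S(x)-U),$$

where $U$ is independent of the data and uniform on $[-n^{-2},n^{-2}]$.

### 2.2. Regular points

Write $Q(x,r)=\{x':\|x'-x\|_\infty\le r\}$ and fix $a\in(0,1)$.

**Definition 2.1.** Let $1\le s\le d$. A point $x$ is *$s$-regular* if $ar^s\le\rho_X(Q(x,r))\le r^s/a$ for all $0<r\le1$. The marginal has *full density* if it has a Lebesgue density between $a$ and $1/(2^da)$ on $[0,1]^d$.

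Under full density, every point of the cube is $d$-regular. Regularity also covers the strong density assumption of [5], densities bounded above and below on compact submanifolds, and Ahlfors regular fractal measures.

We use the following conventions.

- Inequalities for $f_\rho$ on a set hold $\rho_X$-almost everywhere.
- The sample size $n$ is large in terms of $a$ and $d$, and $R=(\ln n)^2$.
- A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, with constants depending only on $a,d,k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 3. Algorithm and computational complexity

### 3.1. The two ensembles

Let $1\le T\le\sqrt{\ln n}$ be an integer. The default is $T=\lfloor\sqrt{\ln n}\rfloor$. Put

$$\theta=5/4,\qquad \sigma_t=n^{-t/T}\quad(t=1,\dots,T).$$

**Algorithm 1** Fixed vote (FV)

1. Set $M_t=\lceil\theta^{T+t}(\ln n)^2\rceil$, $M=\sum_{t=1}^TM_t$ and $b=\lfloor n/M\rfloor$.
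2. Form $M$ disjoint blocks $S_1,\dots,S_M$ of $b$ examples. Assign the width $\sigma_t$ to $M_t$ of them.
3. Train (2.2) on each block with a common cost $C$. The default is $C=b^{-1/2}$.
4. Output $f_{\rm FV}=\operatorname{sgn}\sum_{k=1}^Mv_{S_k}$, with independent tie-breaking variables.

**Algorithm 2** Fixed average (FA), for a given dimension $s$

1. Take the default $T$, and set $C_t=2^{-T}/(1+\sqrt{n\sigma_t^s})$.
2. For each $t$, train (2.2) on the whole sample with $(\sigma_t,C_t)$, obtaining $h_t$.
3. Output $f_{\rm FA}=\operatorname{sgn}\sum_{t=1}^T\theta^t\operatorname{clip}(h_t)$.

**Remark 3.1.** (1) Neither algorithm evaluates the error of any member. With its defaults, FV has no input other than the sample.

(2) FA is a weighted sum of SVM outputs with different regularization parameters, as in [10]. Here even the weights are independent of the data.

### 3.2. Computational complexity

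We have $M\le6\cdot2^T(\ln n)^2$. Suppose that training on $b$ examples costs $O(b^\nu)$ with $\nu>1$. Then FV costs $O(n^\nu/M^{\nu-1})$, which is below the bound for one SVM on the whole sample. A prediction takes at most $n$ kernel evaluations. FA trains $T$ SVMs.

## 4. Estimating the generalization ability

Most members of these ensembles may have large risk, so we cannot argue through their hinge risks. We study the prediction at one point and then apply (2.1).

### 4.1. Main tools

The first tool holds for every sample.

**Proposition 4.1 (locality).** *Let $W\ge1$, and let $S'$ consist of the examples of $S$ whose inputs lie in $Q(x,W\sigma)$. With the same $\sigma$ and $C$,*

$$|h_S(x)-h_{S'}(x)|\le24\,d\,C|S|\exp(-W^{2/3}/2).$$

For $W=R$ the bound is negligible, and we then call $h_{S'}$ the *local SVM* at $x$. Zakai and Ritov [14] showed that consistent methods are local in an asymptotic sense, and localized SVMs [15] impose locality by partitioning the input space. Proposition 4.1 is a finite-sample statement about the unmodified SVM. Its proof adapts the exponential weights of Combes and Thomas [16] to the nonlinear conditions (2.3).

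The next three propositions describe an SVM trained on $b$ independent examples. They also hold with all signs reversed.

**Proposition 4.2 (weak signal).** *If $|f_\rho|\le\delta$ on $Q(x,R\sigma)$, then*

$$|\mathbb E\,v_S(x)|\le\delta\sqrt{2b\,\rho_X(Q(x,R\sigma))}+1/n.$$

In Propositions 4.3 and 4.4, the point $x$ is $s$-regular and

$$N=b\min\{\sigma,1\}^s,\qquad\Lambda=(\ln n)^A,$$

where $A$ is a sufficiently large constant depending only on $d$.

**Proposition 4.3 (unsaturated SVM).** *Suppose that $0<\delta\le f_\rho\le3\delta$ on $Q(x,R\sigma)$ and $C(\delta N+\sqrt N+1)\le1/\Lambda$. Then w.o.p.*

$$h_S(x)\ge C\big(\delta N/\Lambda-\Lambda(\sqrt N+1)\big).$$

**Proposition 4.4 (saturated SVM).** *Suppose that $\delta^2N\ge\Lambda$ and $C\delta N\ge\Lambda$, and that one of the following holds.*

*(a) $C\le6\delta$, and $f_\rho\ge\delta$ on $Q(x,R\sigma)$.*

*(b) The marginal has full density, $\delta\le1/2$, and $-\delta\le f_\rho\le1/2$ on $Q(x,R\sigma)$. Moreover, the set $B=Q(x,R\sigma)\cap\{f_\rho<\delta\}$ satisfies $b\rho_X(B)\le N/\Lambda$.*

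*Then $h_S(x)\ge1/2$ w.o.p.*

The four propositions are proved in Appendix A.

### 4.2. Main results

**Definition 4.1.** An $s$-regular point $x$ has *evidence at least $\Phi$ for the label $\varepsilon\in\{-1,1\}$* if there are $\delta>0$ and $r\in(0,1]$ such that

$$\delta\le\varepsilon f_\rho\le3\delta\ \text{ on }Q(x,r),\qquad n\delta^2r^s\ge\Phi.$$

Up to constants, $n\delta^2r^s$ is the squared signal-to-noise ratio of the labels in $Q(x,r)$. The best radius $r$ is unknown and may vary with $x$. Put

$$\Phi_n=\exp\big(16d\sqrt{\ln n}\big)=n^{o(1)}.$$

**Theorem 4.1.** *(i) Run FV with $1/n\le C\le b^{-1/2}$. Under full density, allow any $C\in[1/n,1]$. If $x$ has evidence at least $Mn^{14d/T}$ for $\varepsilon$, then*

$$\mathrm P\{f_{\rm FV}(x)\ne\varepsilon\}\le\exp(-(\ln n)^2/12).$$

*For the default $T$, evidence $\Phi_n$ suffices.*

*(ii) Run FA with dimension $s$. If $x$ is $s$-regular and has evidence at least $\Phi_n$ for $\varepsilon$, then $f_{\rm FA}(x)=\varepsilon$ w.o.p.*

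In the next two theorems, $f$ denotes either ensemble of Theorem 4.1 with the default $T$.

**Theorem 4.2.** *Let $0<\beta\le1$, $q\ge0$ and $H\ge1$. Suppose that $\rho_X$-almost every point is $s$-regular, and that*

$$|f_\rho(x)-f_\rho(x')|\le H\|x-x'\|_\infty^\beta,\qquad\rho_X\{0<|f_\rho|\le u\}\le Hu^q$$

*for all $x,x'$ in the support and all $u>0$. Then*

$$\mathbb E\,L(f)-L^*\le c\,(\Phi_n/n)^{\beta(1+q)/(2\beta+s)},$$

*where $c$ depends only on $a,d,\beta,q,H$.*

**Theorem 4.3.** *There are a fixed distribution with uniform marginal on $[0,1]$ and constants $c,c'>0$ such that, for all large $n$,*

$$\mathbb E\,L(f)-L^*\le c'(\Phi_n/n)^{2/3},$$

*whereas a single SVM trained on all $n$ examples satisfies*

$$\inf_{\sigma>0,\ 1/n\le C\le n}\big(\mathbb E\,L(v_S)-L^*\big)\ge c\,n^{-1/2}(\ln n)^{-4}.$$

**Theorem 4.4.** *Let $d=1$. Consider a vote $\operatorname{sgn}\sum_{k=1}^Mw_kv_{S_k}$ on disjoint blocks of size $\lfloor n/M\rfloor$. Its widths, its costs $C_k\in[1,n]$ and its weights $w_k\ge0$, not all zero, are arbitrary but fixed in advance. Let $\Psi\ge1$. Suppose that its expected excess risk is at most $\Psi n^{-\beta/(2\beta+1)}$ whenever $\beta\in[1/2,1]$, the marginal is uniform and $|f_\rho(x)-f_\rho(x')|\le2|x-x'|^\beta$. Then, for an absolute constant $c>0$,*

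$$\ln(2M)\,\ln(\Psi M\ln n)\ge c\ln n.$$

The theorems are proved in Appendix B.

**Remark 4.1.** (1) For $q>0$, the exponent in Theorem 4.2 is larger than the one proved for validated hinge-loss SVMs in [4]. The result of [4] needs no lower bound on local mass, so it covers more marginals.

(2) Proposition 4.4 also gives a rate for a single SVM with $C=1$ under full density. Take $\delta_n=(\ln n)^{A'}n^{-\beta/(2\beta+d)}$ with $A'$ large, and $\sigma=(\delta_n/H)^{1/\beta}/R$. At a point with $|f_\rho(x)|=2\delta\ge2\delta_n$, case (a) applies if $\delta\ge1/6$ and case (b) applies otherwise. By (2.1), the excess risk is $O(\delta_n^{1+q})$.

(3) The infimum in Theorem 4.3 allows the hyperparameters to depend on the distribution. The gap therefore does not come from errors in estimating them.

## 5. Discussions and explanations

### 5.1. Choices of $T$

With $d=1$, $C=1$ and general $T$, the proof of Theorem 4.2 gives $\Psi=O(Mn^{14/T})$. For $\ln\ln n\le T\le\sqrt{\ln n}$, we have $\ln(2M)=O(T)$ and $\ln(\Psi M\ln n)=O((\ln n)/T)$. Hence FV matches Theorem 4.4 throughout this range. That theorem also gives $\max\{M,\Psi\}\ge e^{c\sqrt{\ln n}}$, and the default $T$ attains this up to the constant $c$.

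### 5.2. Choices of the weights

A natural design puts equally many voters at each width $\sigma_t$. For $T\ge7$, $C=1$ and $\beta=1$, this violates inequality (B.3) below whenever $\Psi M=n^{o(1)}$. The tilt toward narrow kernels is therefore needed. It must also be slow, because the noise of the narrowest kernels has to cancel.

### 5.3. Applications to distributed learning

Each block of FV can be a separate machine. It trains one SVM without communication and sends one bit per prediction. The proof of Theorem 4.1 shows that the expected lead of the correct label is at least $M_0=\theta^T(\ln n)^2$. So if up to $M_0/4$ machines answer arbitrarily, the theorem still holds with $12$ replaced by $48$. Since it is pointwise, it can also be integrated against a test distribution different from $\rho_X$.

### 5.4. Explanations of learning performance

At each point, the outcome is decided by the narrowest kernels that still detect a signal. Wider kernels have less weight, and narrower ones contribute almost nothing on average. In FV this happens because their votes cancel. In FA it happens because the hinge loss pushes the output to order one where the signal is strong and leaves it near zero elsewhere. Thus a fixed sum behaves like a local choice of scale in the spirit of [8, 9]. A single SVM must use one width everywhere, which causes the gap in Theorem 4.3.

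## 6. Conclusions

An SVM ensemble designed before seeing the data can attain the minimax exponent over a range of unknown smoothness, noise and dimension. It can also converge polynomially faster than the best-tuned single SVM.

The results have limits. They concern the Gaussian kernel without offset, independent examples, regular marginals and $\beta\le1$. They say nothing about the linear-kernel algorithm of [10]. The factor $\Phi_n$ exceeds the logarithmic factors of rules that select a scale from the data, and the constants are too large to guide practice. Theorem 4.4 covers votes on equal disjoint blocks with costs at least one. Whether some fixed ensemble loses only logarithmic factors remains open.

## Appendix A. Proof of propositions

Below, "polylog" denotes a factor $(\ln n)^k$ that may change from line to line. The exponent $k$ depends only on $d$, and not on $A$. We use four standard facts [17, 18].

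- **(F1)** If a fixed set contains $N'$ examples in expectation, then w.o.p. it contains between $N'/2-R$ and $2N'+R$ examples (Chernoff's bound).
- **(F2)** Given the inputs and an index set $I$, w.o.p. $\|\sum_{i\in I}(y_i-f_\rho(x_i))K_\sigma(x_i,\cdot)\|\le2\sqrt{|I|}\ln n$ (McDiarmid's inequality).
- **(F3)** Sublevel sets of polynomials of degree at most $D$ on $\mathbb R^d$ cut out at most $(n+1)^{(D+1)^d}$ subsets of $n$ points (Sauer's lemma).
- **(F4)** A polynomial $p$ of degree at most $D$ on an interval $J$ satisfies $\sup_J|p'|\le2D^2|J|^{-1}\sup_J|p|$ (Markov's inequality).

**Proof of Proposition 4.1.** By translation and scaling, take $x=0$ and $\sigma=1$. Write $K(z)=e^{-|z|^2}$ and $\kappa=C|S|$. Let $\xi_i$ be the first coordinate of $x_i$.

We first remove the examples in one half-space. Let $w\ge1$, let $S_1\subset S$ satisfy $|\xi_i|\le2w$ for all $i\in S_1$, and let $S_2=\{i\in S_1:\xi_i\le w\}$. By (2.3),

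$$g=h_{S_1}-h_{S_2}=\sum_{i\in S_1}\gamma_iK(\cdot-x_i),\qquad|\gamma_i|\le C,\qquad|g|\le\kappa.$$

The coefficient $\alpha_iy_i$ in (2.3) is nonincreasing in $h_S(x_i)$. Hence $\gamma_ig(x_i)\le0$ for $i\in S_2$. With $\tau=(6w)^{-1/3}$, this gives

$$\sum_{i\in S_1}e^{-2\tau\xi_i}\gamma_ig(x_i)\le\kappa^2e^{-2\tau w}. \tag{A.1}$$

Put $c_i=e^{-\tau\xi_i}\gamma_i$. After symmetrization, the left side of (A.1) is

$$\sum_{i,j}c_ic_j\cosh(\tau(\xi_i-\xi_j))K(x_i-x_j).$$

Let $\omega\sim\mathcal N(0,2I_d)$, so that $K(z)=\mathbb Ee^{\mathrm i\omega\cdot z}$. Completing the square gives

$$\cosh(\tau z_1)K(z)=e^{\tau^2/4}\,\mathbb E\big[\cos(\tau\omega_1/2)e^{\mathrm i\omega\cdot z}\big].$$

Therefore $\hat c(\omega)=\sum_ic_ie^{\mathrm i\omega\cdot x_i}$ satisfies

$$\mathbb E\big[\cos(\tau\omega_1/2)|\hat c(\omega)|^2\big]\le\kappa^2e^{-2\tau w}.$$

We have $\cos u\ge\frac12-\frac32\mathbf 1\{|u|>1\}$, $\mathrm P\{|\omega_1|>2/\tau\}\le2e^{-1/\tau^2}$ and $|\hat c|\le\kappa e^{2\tau w}$. Since $1/\tau^2=6\tau w$,

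$$\mathbb E|\hat c|^2\le2\kappa^2e^{-2\tau w}+6\kappa^2e^{4\tau w-1/\tau^2}=8\kappa^2e^{-2\tau w}.$$

Let $e_1$ be the first coordinate vector. Then $g(0)=e^{\tau^2/4}\sum_ic_iK(x_i-\tau e_1/2)$, so

$$|g(0)|\le e^{\tau^2/4}\big(\mathbb E|\hat c|^2\big)^{1/2}\le4\kappa e^{-w^{2/3}/2}.$$

The same bound holds for each coordinate and each direction. Thus $2d$ cuts reduce a sample in $Q(0,2w)$ to its part in $Q(0,w)$, and they change the value at $0$ by at most $8d\kappa e^{-w^{2/3}/2}$. Sum over $w=2^kW$ with $k\ge0$, using

$$\sum_{k\ge0}e^{-(2^kW)^{2/3}/2}\le3e^{-W^{2/3}/2}.\qquad\blacksquare$$

**Proof of Proposition 4.2.** We have $\mathbb E[v_S(x)\mid S]=\operatorname{clip}(n^2h_S(x))$. By Proposition 4.1, replacing $h_S$ by the local SVM changes this by at most $1/n$.

Let $\rho'$ be obtained from $\rho$ by making the labels in $Q(x,R\sigma)$ fair. Reversing all local labels negates the local SVM, so the expectation under $\rho'$ is zero. The Kullback–Leibler divergence of $\rho^{b}$ from $\rho'^{\,b}$ is at most $b\rho_X(Q(x,R\sigma))\delta^2$. Pinsker's inequality gives the claim. ■

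**Proof of Proposition 4.3.** By regularity and (F1), w.o.p. the local sample $S'$ has at most $\mathrm{polylog}\cdot(N+1)$ examples. Put $p=C\sum_{i\in S'}y_iK_\sigma(x_i,\cdot)$. By (F2), w.o.p.

$$\sup\Big|p-C\sum_{i\in S'}f_\rho(x_i)K_\sigma(x_i,\cdot)\Big|\le\mathrm{polylog}\cdot C(\sqrt N+1). \tag{A.2}$$

Hence $\sup|p|\le\mathrm{polylog}\cdot C(\delta N+\sqrt N+1)<1$ when $A$ is large. Conditions (2.3) then hold with every $\alpha_i=C$, so $p$ is the local SVM.

By (F1), w.o.p. at least $aN/2-R$ inputs lie in $Q(x,\sigma)$. Each contributes at least $e^{-d}\delta$ to $\sum_{i\in S'} f_\rho(x_i)K_\sigma(x_i,x)$, and the other terms are nonnegative. The claim follows from (A.2) and Proposition 4.1, whose error term is at most $C$. ■

**Proof of Proposition 4.4.** Let $h$ be the local SVM, and write $Q=Q(x,R\sigma)$ and $h_i=h(x_i)$. All sums run over the local sample. In case (a), put $B=\emptyset$. By Proposition 4.1, it suffices to show that $h(x)\ge3/4$ w.o.p.

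*Step 1: polynomial approximation.* Two points of $Q$ have squared distance at most $4dR^2\sigma^2$. Let $k=\lceil30dR^2\rceil$. On $[0,4dR^2]$, the Taylor polynomial of $e^{-u}$ of degree $k-1$ has error at most $(4edR^2/k)^k\le e^{-k}$. By (2.3), there is a polynomial $p$ of degree at most $D=2k$ such that $\sup_Q|h-p|$ is negligible.

*Step 2: a basic inequality.* Define

$$g=(\sqrt\pi\sigma)^{-d}\int_{Q(x,2R\sigma)}K_\sigma(z,\cdot)\,dz.$$

Then $\|g\|^2\le(4R)^d$, and $0\le1-g\le2de^{-R^2}$ on $Q$. For $y=\pm1$,

$$(1-yu)_+-(1-y)=y(1-\operatorname{clip}u)+(-yu-1)_+.$$

Comparing $h$ with $g$ in (2.2) therefore gives, up to a negligible error,

$$\frac{\|h\|^2}{2C}+\sum_iy_i(1-\operatorname{clip}h_i)+\sum_i(-y_ih_i-1)_+\le\frac{(4R)^d}{C}. \tag{A.3}$$

Condition on the inputs. Let $N_B$ be the number of inputs in $B$, and put $V=((D+1)^d+1)R$. By Hoeffding's inequality and (F3), w.o.p. every index set $I$ cut out by a polynomial of degree at most $D$ satisfies

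$$\sum_{i\in I}y_i\ge\delta|I|-2\delta N_B-\sqrt{2V|I|}\ge\frac\delta2|I|-2\delta N_B-\frac V\delta.$$

Apply this to $I=\{i:p(x_i)\le u\}$ and integrate over $u\in[-1,1]$. Since $1-\operatorname{clip}p=\int_{-1}^1\mathbf 1\{p\le u\}\,du$, inequality (A.3) becomes

$$\frac{\|h\|^2}{2C}+\frac\delta2\sum_i(1-\operatorname{clip}h_i)+\sum_i(-y_ih_i-1)_+\le\Gamma, \tag{A.4}$$

where $\Gamma=(4R)^d/C+2V/\delta+4\delta N_B+1$. All terms on the left are nonnegative. The hypotheses and (F1) give, w.o.p.,

$$\Gamma\le\mathrm{polylog}\cdot\delta N/\Lambda. \tag{A.5}$$

*Step 3: small oscillation near $x$.* We claim that w.o.p. at least $N/\mathrm{polylog}$ local inputs satisfy $|h_i-h(x)|\le1/8$.

In case (a), (A.4) and $C\le6\delta\le6$ give $\|h\|\le\mathrm{polylog}$. Also, $|h(u)-h(x)|\le\sqrt2\,\|h\|\,|u-x|/\sigma$. The claim follows from regularity and (F1), applied to $Q(x,\sigma/\mathrm{polylog})$.

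In case (b), $Q'=Q\cap[0,1]^d$ is a box whose sides are at least $\min\{\sigma,1\}$. Divide each side into $100dD^2$ equal parts. Since $|f_\rho|\le1/2$ on $Q$, (F1) shows that w.o.p. every cell contains at least $N/\mathrm{polylog}$ examples of each label.

Let $m=\sup_{Q'}|p|$. By (F4), $p$ varies by at most $m/50$ on each cell. If $m\ge4$, then on some cell $h$ has constant sign and $|h|\ge2$. The examples with the opposite label make the last sum in (A.4) at least $N/\mathrm{polylog}$. This contradicts (A.5) when $A$ is large. Hence $m<4$, and the cell containing $x$ proves the claim.

*Step 4: conclusion.* Suppose that $h(x)<3/4$. By Step 3, the middle term of (A.4) is at least $\delta N/\mathrm{polylog}$. This again contradicts (A.5) when $A$ is large. ■

## Appendix B. Proof of theorems

**Proof of Theorem 4.1.** We treat $\varepsilon=1$ and show that the sum defining the ensemble is strictly positive. The case $\varepsilon=-1$ is symmetric.

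Put $Z=n^{1/T}\ge e^{\sqrt{\ln n}}$, which exceeds every fixed power of $\ln n$. Let $t_0$ be the least positive integer with $Z^{-t_0}\le r/Z$. For $t\ge t_0$ we have $R\sigma_t\le r$, so $\delta\le f_\rho\le3\delta$ on $Q(x,R\sigma_t)$.

In both parts, $n\delta^2r^s\ge Z^{14d}$. Since $\delta\le1$ and $1\le s\le d$, this gives $r\ge Z^{14}/n$. Consequently,

$$t_0+11\le T,\qquad\sigma_{t_0+11}>rZ^{-13}. \tag{B.1}$$

We will also use that, for $t_1\ge t_0+11$,

$$\sum_{t=t_0}^{t_1}\theta^t\ge5(1-\theta^{-12})\theta^{t_1},\qquad\sum_{t<t_0}\theta^t\le5\theta^{-12}\theta^{t_1},\qquad\theta^{-12}<0.07. \tag{B.2}$$

*(i)* Let $N_t=b\sigma_t^s$, and let $\mu_t$ be the expected vote at $x$ of a member with width $\sigma_t$. Let $t_1\le T$ be the last level with $\delta^2N_t\ge16\Lambda^4$. By (B.1) and $b\ge n/(2M)$, we have $\delta^2N_{t_0+11}\ge Z/2$. Hence $t_1\ge t_0+11$.

For $t_0\le t\le t_1$ there are three cases.

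- Suppose that $C\delta N_t\ge\Lambda$. Note that $\delta\ge b^{-1/2}$. If $C\le b^{-1/2}$ or $\delta\ge1/6$, Proposition 4.4(a) applies. Otherwise the marginal has full density and $3\delta\le1/2$, so Proposition 4.4(b) applies. Thus $\mu_t=1-o(1)$.
- Suppose that $C\delta N_t\le1/(3\Lambda)$. Since $\delta N_t\ge4\Lambda^2\sqrt{N_t}$ and $N_t\ge1$, Proposition 4.3 gives $h_S(x)\ge C>n^{-2}$ w.o.p. Again $\mu_t=1-o(1)$.
- At most one level is in neither case, because $N_t/N_{t+1}\ge Z>3\Lambda^2$.

For $t\ge t_1+2$, we have $\delta^2N_t\le16\Lambda^4Z^{-(t-t_1-1)}$. Proposition 4.2 gives

$$|\mu_t|\le\mathrm{polylog}\cdot\Lambda^2Z^{-(t-t_1-1)/2}+1/n,$$

so $\sum_{t\ge t_1+2}\theta^t|\mu_t|=o(\theta^{t_1})$. Use $\mu_t\ge-1$ at the exceptional level, at level $t_1+1$ and at the levels below $t_0$. By (B.2),

$$\sum_t\theta^t\mu_t\ge\theta^{t_1}\big(5-10\theta^{-12}-2-\theta-o(1)\big)\ge\theta^{t_1}.$$

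Let $M_0=\theta^T(\ln n)^2$. The expected sum of all votes is at least $M_0\theta^{t_1}-T\ge M_0$. The votes are independent and $M\le6M_0\theta^T$. By Hoeffding's inequality, their sum is nonpositive with probability at most

$$\exp(-M_0^2/(2M))\le\exp(-(\ln n)^2/12).$$

For the default $T$, the bound $M\le6\cdot2^T(\ln n)^2$ gives $Mn^{14d/T}\le\Phi_n$.

*(ii)* Now let $N_t=n\sigma_t^s$ and

$$A_t=C_t\delta N_t=2^{-T}\delta N_t/(1+\sqrt{N_t}).$$

Then $A_t/A_{t+1}\ge\sqrt Z$. Let $t_1\le T$ be the last level with $A_t\ge\Lambda$. By (B.1),

$$\delta^2N_{t_0+11}\ge\Phi_nZ^{-13d}\ge4^{T+1}\Lambda^2,$$

so $t_1\ge t_0+11$.

For $t_0\le t\le t_1$, we have $\delta\sqrt{N_t}\ge2^T\Lambda$. This implies $\delta^2N_t\ge\Lambda$ and $C_t\le\delta$. Proposition 4.4(a) gives $h_t(x)\ge1/2$ w.o.p.

For $t\ge t_1+2$,

$$C_t(\delta N_t+\sqrt{N_t}+1)\le\Lambda/\sqrt Z+2^{-T}\le1/\Lambda.$$

Proposition 4.3 gives $h_t(x)\ge-\Lambda2^{-T}$ w.o.p. A union bound and (B.2) yield, w.o.p.,

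$$\sum_t\theta^t\operatorname{clip}h_t(x)\ge\theta^{t_1}\Big(\tfrac52-\tfrac{15}2\theta^{-12}-\theta\Big)-5\Lambda(\theta/2)^T>0.\qquad\blacksquare$$

**Proof of Theorem 4.2.** At a regular point with $|f_\rho(x)|=2\delta>0$, take $r=(\delta/H)^{1/\beta}$. Then $x$ has evidence at least $nH^{-s/\beta}\delta^{2+s/\beta}$ for its Bayes label. This is at least $\Phi_n$ when

$$\delta\ge\delta_*:=\big(H^{s/\beta}\Phi_n/n\big)^{\beta/(2\beta+s)}.$$

By Theorem 4.1, such points contribute a negligible amount to the expectation of (2.1). The remaining points contribute at most $H(2\delta_*)^{1+q}$. ■

**Proof of Theorem 4.3.** Let $f_\rho(x)=x$ on $[0,1/2]$. For $k\ge2$, let

$$I_k=\Big(\frac12+\frac2{(k+1)^2},\ \frac12+\frac2{k^2}\Big].$$

Set $f_\rho=1$ on $I_k$ for even $k$, and $f_\rho=-1/100$ for odd $k$. We have $4(k+1)^{-3}\le|I_k|\le4k^{-3}$ and $|I_k|\le3|I_{k+1}|$.

*The ensembles.* Put $\eta=\Phi_n/n$. For $0<x<1/2$, take $\delta=x/2$ and $r=\min\{x/2,1/2-x\}$. The evidence is at least $\Phi_n$ unless $x=O(\eta^{1/3})$ or $1/2-x=O(\eta)$. For $x>1/2$, it is at least $\Phi_n$ unless $x$ is within $O(\eta)$ of an endpoint of some $I_k$. These last points have measure $O(\eta^{2/3})$, as one sees by splitting at $k=\eta^{-1/3}$. Theorem 4.1 and (2.1) give excess risk $O(\eta^{2/3})$.

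*A single SVM with $\sigma<n^{-1/2}$.* Put $u=n^{-1/4}/(12\ln n)$. For $x\in[u,2u]$, we have $|f_\rho|\le3u$ on $Q(x,R\sigma)$. Proposition 4.2 gives $|\mathbb Ev_S(x)|\le1/2+1/n$. The SVM therefore errs at $x$ with probability at least $1/5$. Its expected excess risk is at least $u^2/5$.

*A single SVM with $\sigma\ge n^{-1/2}$.* Put $D=\lceil240R^2\rceil$. Let $k_0$ be the least even integer with $k_0^3\ge4(2D+2)\sqrt n$, and let $J$ be the union of $I_{k_0+1},\dots,I_{k_0+2D+2}$. Then $|J|\le\sigma$, and each of these intervals has length at least $cn^{-1/2}/D$. It suffices to show that, with probability $1-o(1)$, one of them is entirely misclassified.

Let $z$ be the left endpoint of $J$, and let $w=\min\{\sigma,1/4\}$. The interval starting at $z$ has even index, so the even intervals fill at least a quarter of $[z,z+w]$. Hence

$$\int_0^1K_\sigma(z,u)f_\rho(u)\,du\ge\frac w{4e}-\frac1{100}\min\{\sqrt\pi\sigma,1/2\}\ge0.07w.$$

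Also $\int_0^1K_\sigma(z,u)^2du\le4w$. By Chebyshev's inequality, $\sum_iy_iK_\sigma(x_i,z)\ge1$ with probability $1-O(n^{-1/2})$. Assume that this event holds.

Suppose that $v_S$ agrees with the Bayes classifier somewhere in each of the $2D+2$ intervals. Then $h_S-U$ has at least $D$ distinct zeros in $J$. By (2.3) and the Fourier representation of the kernel,

$$|h_S^{(D)}|\le n^2\sigma^{-D}\,\mathbb E|\omega|^D\le n^2\sigma^{-D}(2D)^{D/2}.$$

The remainder formula for Lagrange interpolation at these zeros gives, on $Q(z,R\sigma)$,

$$|h_S-U|\le n^2(2D)^{D/2}(2R)^D/D!\le n^22^{-D}.$$

Thus $|h_S|\le2n^{-2}$ on $Q(z,R\sigma)$, and (2.3) forces $\alpha_i=C$ for every input there. It follows that

$$h_S(z)\ge C\sum_iy_iK_\sigma(x_i,z)-Cne^{-R^2}\ge\frac C2\ge\frac1{2n}.$$

This contradicts $|h_S(z)|\le2n^{-2}$. Since $D=O((\ln n)^4)$, the lower bound follows. ■

**Proof of Theorem 4.4.** Put $\Lambda_1=12R\Lambda$ and $G=M(200\Psi\Lambda_1)^2$. Then $\ln G=O(\ln(\Psi M\ln n))$. The claim is immediate if $G>n^{1/10}$, so assume that $G\le n^{1/10}$. Let $\mathcal W(u)$ be the total weight of the voters whose width is at least $u$.

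*Step 1: a distribution for each scale.* Fix $\beta\in[1/2,1]$, and put

$$r_\beta=n^{-1/(2\beta+1)},\qquad r=Gr_\beta,\qquad\delta=r^\beta.$$

Then $\delta\le1/2$, $\Lambda_1r\le G^2r_\beta\le1$ and $G\le\delta^2nr_\beta\le G^2$.

Divide $[0,1]$ into periods of length $\Lambda_1r$, and place an interval of length $3r$ in each complete period. Set $f_\rho=-\delta$ outside these intervals and $f_\rho=\delta$ on their middle thirds. Interpolate linearly on the other thirds. Then

$$|f_\rho(x)-f_\rho(x')|\le2\delta\min\{1,|x-x'|/r\}\le2|x-x'|^\beta.$$

The middle thirds have total length at least $1/(2\Lambda_1)$, and $\delta\ge200\Psi\Lambda_1r_\beta^\beta$. By the assumed risk bound and (2.1), some point $x$ in a middle third is misclassified with probability at most $1/100$.

*Step 2: the weights must double.* Call a voter *wide* if $\sigma\ge G^2r_\beta$, and *narrow* if $\sigma<G^{-6}r_\beta$.

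For a wide voter, the intervals of length $3r$ occupy a part of $Q(x,R\sigma)$ of measure at most

$$(6R+6)\min\{\sigma,1\}/\Lambda_1\le\min\{\sigma,1\}/\Lambda.$$

Moreover, $C_k\delta N\ge\delta^2N\ge G/(2M)\ge\Lambda$. By Proposition 4.4(b) with signs reversed, w.o.p. all wide voters vote $-1$ at $x$.

For a narrow voter, Proposition 4.2 gives $|\mathbb Ev_{S_k}(x)|\le2\sqrt R/G^2+1/n$. These votes are independent and $M\le G$. Their joint law is therefore within total variation $o(1)$ of the law of independent fair signs.

Let $w_{\max}$ be the largest weight of a narrow voter, or $0$ if there is none. With probability at least $1/4-o(1)$, the narrow voters contribute at most $-w_{\max}$. Even if all the remaining voters are right, the ensemble would then err at $x$ unless

$$\mathcal W(G^{-6}r_\beta)\ge2\,\mathcal W(G^2r_\beta)+w_{\max}. \tag{B.3}$$

By Step 1, (B.3) must hold.

*Step 3: iteration.* As $\beta$ varies, $r_\beta$ covers $[n^{-1/2},n^{-1/3}]$. Let $J=\lfloor\ln n/(48\ln G)\rfloor$, and apply (B.3) with $r_\beta=n^{-1/3}G^{-8j}$ for $j=0,\dots,J$. Write $\mathcal W_j=\mathcal W(n^{-1/3}G^{-8j-6})$.

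The case $j=0$ shows that each voter not counted in $\mathcal W_0$ has weight at most $\mathcal W_0$. Thus the total weight is at most $(M+1)\mathcal W_0$, and $\mathcal W_0>0$. The cases $j\ge1$ give $\mathcal W_j\ge2\mathcal W_{j-1}$. Hence $2^J\le M+1$, and so

$$\ln n\le48\,(1+\log_2(M+1))\ln G.$$

Since $\ln G=O(\ln(\Psi M\ln n))$, the theorem follows. ■
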